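# Every tight frame of an infinite-dimensional Hilbert space is dominated in analysis sparsity by an orthonormal basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery bounds for $\ell_q$ analysis minimization are informative when the coefficients $D^*x$ of the signal in a tight frame $D$ decay quickly. We ask whether the redundancy of $D$ is needed for this decay. We prove that every tight frame $D$ of an infinite-dimensional Hilbert space admits an orthonormal basis $\Psi$ with $\|\Psi^*x\|_q\le C_q\|D^*x\|_q$ for all $x$ and all $0<q\le2$. The constant depends only on $q$, and no condition is placed on $D^*D$. The same basis inherits every polynomial rate of $k$-term approximation of the frame coefficients. For $q<1$, a basis equivalent to $D$ in both analysis and synthesis sparsity exists exactly when $\|D^*D\|_{q,q}<\infty$. The domination theorem fails for non-tight frames and for synthesis sparsity. In $\mathbb R^n$ we prove a counterpart that gives up tightness: every tight frame can be reduced to $\lceil(1+\varepsilon)n\rceil$ vectors, with frame bound ratio $O(\varepsilon^{-2})$ and no loss of $\ell_q$ analysis sparsity for $q\le1$.

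**Key words.** Compressed sensing; $\ell_q$ analysis minimization; Orthonormal basis; Sparse approximation; Tight frame.

## 1 Introduction

Compressed sensing seeks to reconstruct a signal $x$ in a Hilbert space $\mathcal H$ from a small number of linear measurements

$$b=Ax+w,\tag{1.1}$$

where $w$ is noise. The classical theory assumes that $x$ is nearly sparse in an orthonormal basis. The analysis model replaces the basis by a tight frame, that is, a sequence $D=(D_j)$ with

$$\sum_j|\langle x,D_j\rangle|^2=\|x\|^2\qquad\text{for all }x\in\mathcal H,\tag{1.2}$$

and assumes that $D^*x=(\langle x,D_j\rangle)_j$ is nearly sparse.

Candès, Eldar, Needell and Randall [2] proved stable recovery in this model by $\ell_1$ minimization, and Li and Lin [3] treated $0<q\le 1$. For a redundant frame the proximal map of the penalty is hard to compute. This led Tan, Eldar, Beck and Nehorai [4], for $q=1$, and Huang, Zhang, Liu and Wang [1], for $0<q\le1$, to relaxed problems of the form

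$$\min_{\tilde x,\tilde z}\ \lambda\|\tilde z\|_q^q+\frac12\|A\tilde x-b\|_2^2+\frac\rho2\|D^*\tilde x-\tilde z\|_2^2.\tag{1.3}$$

Redundancy also brings the factor $\|D^*D\|_{1,1}$ into the error bound of [4], and removing it is a main aim of [1].

In all these bounds the signal enters only through the decay of $D^*x$. One may therefore ask a prior question: *can a tight frame produce decay that no orthonormal basis produces?* The first reason given in [2] for using redundant dictionaries is that a sparsifying orthonormal basis may not exist.

Earlier work answers the question in structured cases. Wilson bases [5, 6] reproduce the sparsity of well-localized Gabor frames. A class with an orthonormal unconditional basis is optimally represented in that basis [7]. The theory of sparsity equivalence [8–10] transfers decay between two given frames whose cross-Gram matrix is nearly diagonal. For a general tight frame, Naimark's dilation theorem [11] gives an orthonormal basis of a larger space, but not of the signal space.

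In this paper we show that in infinite dimension the answer is always no. One orthonormal basis matches the given frame for all signals and all exponents at once, with constants independent of the frame. We also identify the role of $\|D^*D\|_{q,q}$: it is irrelevant to this one-sided comparison, and it governs the two-sided one. For $\mathbb R^n$ we obtain a well-conditioned frame of redundancy close to one instead of an orthonormal basis.

The idea of the main proof is as follows. The isometry $D^*$ has to be deformed into a unitary map. Its range contains very flat vectors, which are almost orthogonal to every compressible sequence. We compress such a vector to one coordinate by a Haar transform, and then use it to fill a direction missing from the range. This is repeated infinitely often, but each coordinate passes through at most one Haar transform, so the loss does not accumulate.

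Several tools are borrowed. Unbalanced Haar systems are studied in [12], and the growth of weights in Huffman trees in [13]. The two-sided theorem adapts Pełczyński's decomposition method [14]. The finite-dimensional theorem rests on the work of Marcus, Spielman and Srivastava [15], through a halving argument of the kind used in [16, 17].

Throughout, $\mathcal H$ is separable and may be real or complex. A frame or basis is identified with its synthesis operator, and $e_j$ denotes a coordinate vector. For a sequence $y$, we write $y_T$, $y_{\le a}$ and $y_{>a}$ for its restrictions, extended by zero. The $\ell_q$ distance from $y$ to the $k$-sparse sequences is $\sigma_k(y)_q$. Stechkin's inequality states that

$$\sigma_k(y)_2\le k^{1/2-1/q}\|y\|_q\qquad(0<q\le2,\ k\ge1).\tag{1.4}$$

The operator (quasi)norm of a matrix $B$ on $\ell_q$ is $\|B\|_{q,q}$. For $q\le1$ it equals the supremum of the $\ell_q$ quasinorms of the columns. Norms without a subscript are Hilbert space norms or the corresponding operator norms.

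Section 2 states the results, Section 3 collects the lemmas, and Section 4 contains the proofs.

## 2 Main results

**Theorem 2.1.** *Let $D=(D_j)_{j\ge1}$ be a tight frame of an infinite-dimensional Hilbert space $\mathcal H$. There are an orthonormal basis $\Psi=(\psi_j)_{j\ge1}$ of $\mathcal H$ and a matrix $M$ with*

$$\Psi^*=MD^*,\qquad\|M\|\le4,$$

*and with the following property. The $t$-th largest entry in the $i$-th column of $M$ has modulus at most $40\cdot2^{-t/8}$ and, if nonzero, lies in one of the first $2it^2$ rows.*

*Consequently, every $x\in\mathcal H$ satisfies*

$$\|\Psi^*x\|_q\le C_q\|D^*x\|_q\qquad(0<q\le2),\tag{2.5}$$

$$\sum_jj^s|\langle x,\psi_j\rangle|^q\le C_{q,s}\sum_jj^s|\langle x,D_j\rangle|^q\qquad(0<q\le1,\ s\ge0),\tag{2.6}$$

$$\sigma_k(\Psi^*x)_2\le C'_\alpha\,k^{-\alpha}\max_{0\le j\le k}(j+1)^\alpha\sigma_j(D^*x)_2\qquad(\alpha>0,\ k\ge1).\tag{2.7}$$

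*The constants depend only on their subscripts.*

**Remark 2.2.** Inequality (2.7) preserves rates $k^{-a}(\log k)^c$, including the logarithm. It thus transfers to an orthonormal basis any such theorem about tight frame coefficients, for instance those for curvelets and shearlets [18, 19]. Inequality (2.6) shows that the significant coefficients are not moved to remote indices. The construction is inductive, and we claim neither a fast transform nor spatial localization for $\Psi$.

It follows that analysis-compressible signals can be recovered by ordinary compressed sensing, using measurements adapted to $\Psi$.

**Proposition 2.3.** *In Theorem 2.1 let $\mathcal H$ be real, and let $\Psi_N$ consist of the first $N$ basis vectors. Let $0<q\le1$ and $s>0$. Suppose that $B\in\mathbb R^{m\times N}$ has ordinary restricted isometry constant $\delta_{2k}\le0.4$, and that*

$$b=B\Psi_N^*x+w,\qquad\|w\|\le\varepsilon,\qquad\sum_jj^s|\langle x,D_j\rangle|^q\le1.$$

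*If $\hat z$ minimizes $\|z\|_q$ subject to $\|Bz-b\|\le\varepsilon$, then*

$$\|\Psi_N\hat z-x\|\le C\big(\varepsilon+k^{1/2-1/q}+N^{-s/q}\big),$$

*where $C$ depends only on $q$ and $s$.*

The next consequence does not mention frames. It says that the existence of a sparsifying basis for a class is decided by its finite subsets. For $K\subset\mathcal H$ put

$$\kappa_q(K)=\inf_\Psi\ \sup_{x\in K}\|\Psi^*x\|_q,$$

where $\Psi$ ranges over the orthonormal bases of $\mathcal H$.

**Theorem 2.4.** *Let $\mathcal H$ be infinite-dimensional, $K\subset\mathcal H$ nonempty, and $0<q<2$. Then*

$$\kappa_q(K)\le C_q\sup\{\kappa_q(F):F\subset K\text{ finite}\}.$$

We now turn to two-sided comparison.

**Theorem 2.5.** *Let $D$ be a tight frame of an infinite-dimensional Hilbert space, and let $0<q\le1$. The following are equivalent.*

*(i) $\|D^*D\|_{q,q}<\infty$, and $\|D_j\|$ does not tend to zero.*

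*(ii) Some orthonormal basis $\Psi$ satisfies $\|\Psi^*D\|_{q,q}<\infty$ and $\|D^*\Psi\|_{q,q}<\infty$.*

*If $q<1$, the second condition in (i) follows from the first.*

Condition (ii) says that $\|\Psi^*x\|_q$ is equivalent both to the analysis quasinorm $\|D^*x\|_q$ and to the synthesis quasinorm $\inf\{\|f\|_q:Df=x\}$.

Theorem 2.1 depends on tightness, and on measuring sparsity by analysis coefficients.

**Proposition 2.6.** *Let $0<\varepsilon<1$. There are vectors $f_i\in\ell_2$ such that $\sup_i\|\Psi^*f_i\|_r=\infty$ for every orthonormal basis $\Psi$ and every $0<r<2$, although both of the following hold.*

*(a) $D^*f_i=e_i$ for a frame $D$ with bounds $(1+\varepsilon)^{-1}$ and $(1-\varepsilon)^{-1}$.*

*(b) Each $f_i$ is a combination of two vectors of a fixed tight frame, with coefficients of modulus at most $2$.*

For a general frame in infinite dimension, with frame operator $G=DD^*$, one still obtains a Riesz basis with the same frame bounds. Indeed, Theorem 2.1 applied to $G^{-1/2}D$ gives $(G^{1/2}\Psi)^*=MD^*$.

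The proof of Theorem 2.1 uses infinite dimension essentially, and we do not assert it for $\mathbb R^n$. There we use a simpler operation on the frame.

**Definition 2.7.** *A merging matrix is a matrix with entries in $\{0,1,-1\}$ and at most one nonzero entry in each column.*

If $S$ is a merging matrix, the vectors of $\tilde D=DS^*$ are signed sums of disjoint groups of vectors of $D$.

**Theorem 2.8.** *There are absolute constants $c,C>0$ such that the following holds for every tight frame $D\in\mathbb R^{n\times p}$ and every $0<\varepsilon<1$.*

*(a) For some merging matrix $S$ with at most $Cn/\varepsilon^2$ rows, $\tilde D=DS^*$ has frame bounds $1-\varepsilon$ and $1+\varepsilon$.*

*(b) For some merging matrix $S$ with at most $\lceil(1+\varepsilon)n\rceil$ rows, $\tilde D=DS^*$ has frame bounds $c\varepsilon^2$ and $3/2$.*

*In both cases, for all $x\in\mathbb R^n$, $k\ge0$ and $0<q\le1$,*

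$$\sigma_k(\tilde D^*x)_q\le\sigma_k(D^*x)_q.\tag{2.8}$$

**Remark 2.9.** Spectral sparsification [20] also gives $O(n/\varepsilon^2)$ vectors, but it rescales them by possibly large weights and does not give (2.8). Random merging matrices are the CountSketch embeddings of [21]. When chosen independently of $D$, they need order $n^2$ rows [22]. Choices adapted to the data are studied in [23].

## 3 Technical lemmas

The first three lemmas serve the infinite-dimensional results.

**Lemma 3.1.** *Every infinite-dimensional subspace of $\ell_2$ contains unit vectors of arbitrarily small $\ell_\infty$ norm.*

**Lemma 3.2.** *For every vector $v$ with $N$ coordinates there is a unitary $N\times N$ matrix $H$, real if $v$ is real, such that $Hv=\|v\|e_N$ and the $t$-th largest entry of each column has modulus at most $2^{(2-t)/4}$.*

**Lemma 3.3.** *Let a matrix have no zero rows, and let its columns, numbered $1,2,\dots$, lie in $\ell_2$. Its rows can be numbered so that, for all $i$ and $t$, the $t$-th largest nonzero entry of column $i$ lies in one of the first $2it^2$ rows. Ties are broken in any fixed way.*

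The next two serve Theorem 2.8. Lemma 3.5 is a selector statement of the type studied in [17], and we include its short proof.

**Lemma 3.4.** *Let $d_1,\dots,d_r\in\mathbb R^n$ and $\tau=\sum_i\|d_i\|^2$. Then $\sum_id_id_i^*$ lies in the convex hull of the matrices $zz^*$, where $z=\sum_i\pm d_i$ and $\|z\|^2\le400\tau$.*

**Lemma 3.5.** *Let $\mathcal Z_1,\dots,\mathcal Z_L$ be finite sets of vectors in $\mathbb R^n$ of squared norm at most $\delta$, where $0<\delta\le26^{-2}$. Let $G_g\in\operatorname{conv}\{zz^*:z\in\mathcal Z_g\}$ and $\sum_gG_g\preceq I$. Then there are $z_g\in\mathcal Z_g$ with*

$$\Big\|\sum_gz_gz_g^*-\sum_gG_g\Big\|\le26\sqrt\delta.$$

We also quote three published results.

**Lemma 3.6.**

*(a) ([15, Theorem 1.4]) Let $\xi_i$ be finitely many independent, finitely supported random vectors with $\sum_i\mathbb E\,\xi_i\xi_i^*=I$ and $\mathbb E\|\xi_i\|^2\le\delta$. Then $\|\sum_i\xi_i\xi_i^*\|\le(1+\sqrt\delta)^2$ with positive probability.*

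*(b) (The dual set lemma of [24], with the coordinate vectors as second set.) Let $\sum_{i=1}^Lv_iv_i^*=I$ in $\mathbb R^n$, and let $n<m\le L$. There are weights $0\le s_i\le(1+\sqrt{L/m})^2$, at most $m$ of them nonzero, with $\sum_is_iv_iv_i^*\succeq(1-\sqrt{n/m})^2I$.*

*(c) ([25]) Let $0<q\le1$, $\delta_{2k}(B)\le0.4$ and $\|Bz-b\|\le\varepsilon$. Every minimizer $\hat z$ of the $\ell_q$ quasinorm under this constraint satisfies $\|\hat z-z\|\le C(k^{1/2-1/q}\sigma_k(z)_q+\varepsilon)$, with $C$ depending only on $q$.*

## 4 Proofs

In the infinite-dimensional proofs, $V=D^*\mathcal H$. This is a closed infinite-dimensional subspace of $\ell_2$, and $P=D^*D$ is the orthogonal projection onto it.

**The proof of Theorem 2.1.** If $V=\ell_2$, take $\Psi=D$ and $M=I$. Assume therefore that $V\ne\ell_2$. Fix a dense sequence $(z_k)$ in $V$, and a sequence $(n_k)$ in which every positive integer occurs infinitely often. Put $\eta_k=2^{-k-10}$.

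*Step 1: the induction.* We construct integers $N_k$, vectors $v_k,y_k\in V$, and unitary operators $Q_k$ on $\ell_2$ that fix $e_j$ for all $j>N_k$. Start with $Q_0=I$ and $N_0=0$.

At stage $k$ write $Q=Q_{k-1}$. Choose an integer $a=a_k>\max\{N_{k-1},n_k,k+10\}$ so large that

$$\|y_{>a}\|\le\eta_k\qquad\text{for all }y\in\{z_l,v_l,y_l:l<k\}.\tag{4.9}$$

Put $\epsilon=2^{-a}\le\eta_k$. Decompose

$$e_{n_k}=f+cu,\qquad f\in QV,\quad u\perp QV,\quad\|u\|=1,\quad c\ge0.$$

If $c=0$, any unit vector $u\perp QV$ may be used. Choose $b>a$ with $\|u_{>b}\|\le\epsilon$.

Apply Lemma 3.1 to a subspace of finite codimension in $V$. This gives a unit vector $v=v_k\in V$, orthogonal to $v_1,\dots,v_{k-1}$, with

$$v_{\le b}=0,\qquad\|v\|_\infty\le\epsilon.$$

Choose $N_k>b$ with $\|v_{>N_k}\|\le\epsilon$, and put

$$u'=\frac{u_{\le b}}{\|u_{\le b}\|},\qquad v'=\frac{v_{\le N_k}}{\|v_{\le N_k}\|}.$$

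These unit vectors have disjoint supports, and they are within $2\epsilon$ of $u$ and $v$ respectively. The reflection

$$R_k=I-(u'-v')(u'-v')^*$$

exchanges them.

Let $H_k$ be the identity outside the index blocks $(a,b]$ and $(b,N_k]$. On these blocks let it be the matrices of Lemma 3.2 for $u'_{(a,b]}$ and $v'$ respectively. In particular $H_kv'=e_{N_k}$. Define

$$Q_k=H_kR_kQ,\qquad y_k=Q^*f+cv.$$

Then $y_k\in V$, and $Q_k$ is unitary and fixes $e_j$ for $j>N_k$.

*Step 2: the action on $V$.* Put

$$w_k=H_k(u'-v'),\qquad\phi_k=v'+\frac{u_{>b}}{\|u_{\le b}\|}.$$

By construction,

$$\|w_k\|=\sqrt2,\qquad\operatorname{supp}w_k\subset[1,a_k]\cup\{b,N_k\},\tag{4.10}$$

$$(\phi_k)_{\le b}=0,\qquad\|\phi_k-v'\|\le2\epsilon,\qquad\|\phi_k\|_\infty\le3\cdot2^{-a_k}.\tag{4.11}$$

Let $y\in V$. Then $\langle Qy,u\rangle=0$ and $(Qy)_{>a}=y_{>a}$. Hence

$$\langle Qy,u'\rangle=-\frac{\langle y,u_{>b}\rangle}{\|u_{\le b}\|},\qquad\langle Qy,v'\rangle=\langle y,v'\rangle,$$

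which gives

$$Q_ky=H_kQ_{k-1}y+\langle y,\phi_k\rangle w_k\qquad(y\in V).\tag{4.12}$$

Since $H_k$ acts only on indices greater than $a_k$, it follows that

$$\|Q_ky-Q_{k-1}y\|\le(2+\sqrt2\|\phi_k\|)\|y_{>a_k}\|\le4\|y_{>a_k}\|.$$

By (4.9), $Q_kz_l$ converges as $k\to\infty$ for each $l$. By density, $Jy=\lim_kQ_ky$ exists for all $y\in V$, and $J:V\to\ell_2$ is an isometry. The same estimate gives

$$\|Jy-Q_ky\|\le4\sum_{l>k}\eta_l=4\eta_k\qquad\text{for }y\in\{v_k,y_k\}.\tag{4.13}$$

*Step 3: $J$ is onto.* Return to the notation of stage $k$. We have $Qv=v$, so $v\in QV$ and $v\perp u$. Also $v\perp e_{n_k}$, and therefore $v\perp f$. Thus $Qy_k=f+cv$ is a unit vector, and the reflection $R=I-(u-v)(u-v)^*$ maps it to $f+cu=e_{n_k}$.

Now $\|R_k-R\|\le2\sqrt2\cdot4\epsilon\le12\epsilon$, and $H_k$ fixes $e_{n_k}$. So $\|Q_ky_k-e_{n_k}\|\le12\epsilon$, and (4.13) gives

$$\|Jy_k-e_{n_k}\|\le16\eta_k.$$

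Every integer occurs infinitely often among the $n_k$, and the range of $J$ is closed. Hence this range contains every coordinate vector, and $JD^*:\mathcal H\to\ell_2$ is unitary. It is therefore the analysis operator $\Psi^*$ of an orthonormal basis.

*Step 4: the matrix $M$.* The $H_k$ act on disjoint blocks, so $H_k\cdots H_1$ converges strongly to a block diagonal unitary $H$. Also $H_kw_l=w_l$ for $k>l$. Iterating (4.12) and passing to the limit gives

$$Jy=Hy+\sum_k\langle y,\phi_k\rangle w_k\qquad(y\in V).$$

Let $W$ and $\Phi$ have columns $w_k$ and $\phi_k$, and set $M=H+W\Phi^*$.

At stage $k$ we have $R_kv'=u'$, so $\|Q_kv_k-H_ku'\|\le2\epsilon$. With (4.13), this yields

$$\|w_k-(Jv_k-e_{N_k})\|\le6\eta_k.$$

Both $(Jv_k)$ and $(e_{N_k})$ are orthonormal sequences, so $\|W\|\le2+6\sum_k\eta_k$. The vectors $v'$ from different stages have disjoint supports, so (4.11) gives $\|\Phi\|\le1+2\sum_k\eta_k$. Since $\sum_k\eta_k=2^{-10}$, we conclude that $\|M\|\le4$ and $\Psi^*=MD^*$.

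*Step 5: the columns of $M$.* Fix $i$ and put $g=W\Phi^*e_i$. Given $t\ge1$, let $k$ be the least index with $t\le a_k+2$. By (4.10), the supports of $w_1,\dots,w_{k-1}$ together contain fewer than $t$ indices. Outside these supports, (4.10) and (4.11) bound every entry of $g$ by

$$\sum_{l\ge k}3\sqrt2\cdot2^{-a_l}\le9\cdot2^{-a_k}\le36\cdot2^{-t}.$$

So the $t$-th largest entry of $g$ has modulus at most $36\cdot2^{-t}$. By Lemma 3.2, that of $He_i$ is at most $2^{(2-t)/4}$.

The $t$-th largest modulus in a sum of two sequences is at most the sum of their $\lceil t/2\rceil$-th largest moduli. For $Me_i=He_i+g$ it is therefore at most

$$\sqrt2\cdot2^{-t/8}+36\cdot2^{-t/2}\le40\cdot2^{-t/8}.$$

No row of $M$ is zero, because no $\psi_j$ is zero. Renumbering the rows and the basis by Lemma 3.3 gives the assertion about positions.

*Step 6: the inequalities.* For $q\le1$, the $q$-triangle inequality gives

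$$\sum_jj^s|(My)_j|^q\le\sum_i|y_i|^q\sum_{t\ge1}(2it^2)^s\,40^q\,2^{-tq/8}=C_{q,s}\sum_ii^s|y_i|^q.$$

This proves (2.6), and (2.5) for $q\le1$. Riesz–Thorin interpolation between $\ell_1$ and $\ell_2$ gives the rest of (2.5).

For (2.7), let $y=D^*x$, let $\beta$ be the maximum on the right side, and let $T$ index the $k$ largest entries of $y$. For $j\le k$, comparison with $\sigma_{\lfloor j/2\rfloor}(y)_2$ shows that the $j$-th largest entry has modulus at most $\beta(j/2)^{-\alpha-1/2}$. Define $q$ by $1/q=\alpha+3/2$. Summing gives $\|y_T\|_q\le C\beta k$, with $C$ depending only on $\alpha$. By (1.4),

$$\sigma_k(My)_2\le k^{-\alpha-1}\|My_T\|_q+4\sigma_k(y)_2\le C'_\alpha\beta k^{-\alpha}.\qquad\square$$

**The proof of Proposition 2.3.** Put $z=\Psi_N^*x$. By (2.6), $\|z\|_q\le C$ and

$$\|x-\Psi_Nz\|\le\|(\Psi^*x)_{>N}\|_q\le CN^{-s/q}.$$

Lemma 3.6(c) gives $\|\hat z-z\|\le C(k^{1/2-1/q}+\varepsilon)$. Adding the two bounds proves the claim. $\square$

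**The proof of Theorem 2.4.** We may assume that the supremum is finite. Let $R$ exceed it, and let $(x_i)$ be a dense sequence in $K$. For each $n$ choose an orthonormal basis in which $x_1,\dots,x_n$ have coefficient sequences of $\ell_q$ quasinorm at most $R$.

Take these $n$ sequences as the columns of a matrix. Delete its zero rows, number the others by Lemma 3.3, and append zero rows if only finitely many remain. The resulting columns $y_i^{(n)}$ have the same inner products as the $x_i$. By (1.4),

$$\|(y_i^{(n)})_{>2it^2}\|\le Rt^{1/2-1/q}\qquad(n\ge i,\ t\ge1).$$

Since $q<2$, the set $\{y_i^{(n)}:n\ge i\}$ is relatively compact in $\ell_2$ for each $i$. A diagonal subsequence gives limits $y_i$ with $\langle y_i,y_j\rangle=\langle x_i,x_j\rangle$ and $\|y_i\|_q\le R$.

The map $x_i\mapsto y_i$ extends to an isometry of the closed span of $K$ into $\ell_2$. This is the analysis operator of a tight frame of that span. Adjoin an orthonormal basis of the orthogonal complement to obtain a tight frame $D$ of $\mathcal H$. By Fatou's lemma, $\|D^*x\|_q\le R$ on all of $K$. Now apply (2.5) and let $R$ decrease to the supremum. $\square$

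**The proof of Theorem 2.5.** Assume (ii) and put $U=D^*\Psi$. Then $P=UU^*$ is bounded on $\ell_q$. The columns of $U$ are unit vectors with uniformly bounded $\ell_1$ norms, so each has an entry of modulus at least some fixed $c>0$. A row contains only finitely many such entries, so infinitely many rows contain one. Row $j$ has norm $\|D_j\|$, and (i) follows.

Assume (i). Each column of $P$ tends to zero. We can therefore choose successively $j_1<j_2<\cdots$, with $\inf_r\|D_{j_r}\|>0$, such that the unit vectors $f_r=D_{j_r}/\|D_{j_r}\|$ satisfy

$$|\langle f_r,f_s\rangle|^q\le2^{-r-s-1}\qquad(r\ne s).$$

Let $F=(f_r)$ and $F^*F=I+E$. Then $\|E\|_{q,q}^q\le1/4$, and $\|E\|\le1/4$ by Schur's test. The binomial series for $(I+E)^{-1/2}$ thus converges on both $\ell_q$ and $\ell_2$. Hence

$$W=D^*F(I+E)^{-1/2}$$

is an isometry of $\ell_2$ into $V$. The matrix $D^*F$ consists of distinct columns of $P$ multiplied by bounded scalars, so $W$ and $W^*$ are bounded on $\ell_q$.

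Split the columns of $W$ into infinitely many infinite sets. This gives isometries $W_1,W_2,\dots$ with mutually orthogonal ranges in $V$. Put $W_0=I$ and

$$U=I+\sum_{k\ge0}(W_{k+1}-W_k)(I-P)W_k^*.$$

The spaces $K_k=W_kV^\perp$, $k\ge0$, are mutually orthogonal, so the series converges strongly. The operator $U$ maps each $K_k$ isometrically onto $K_{k+1}$ and fixes their common orthogonal complement. It is therefore an isometry with range $K_0^\perp=V$.

The terms with $k\ge1$ sum to $WXW^*$, where each block row and block column of $X$ contains at most two nonzero blocks, each equal to $\pm(I-P)$. Thus $U$ and $U^*$ are bounded on $\ell_q$. The orthonormal basis $\Psi=DU$ satisfies $D^*\Psi=U$ and $\Psi^*D=U^*$, which proves (ii).

Finally, let $q<1$ and $\Lambda=\|P\|_{q,q}^q<\infty$, and suppose that $\|D_j\|\to0$. Choose $\theta>0$ with $\theta^{1-q}\Lambda<1$, and then $N$ with $|P_{ij}|\le\theta$ for $i,j>N$. The compression of $P$ to these indices has absolute row and column sums at most $\theta^{1-q}\Lambda$, so its norm is less than one. But $V$ contains a nonzero vector vanishing on $[1,N]$, and the compression fixes it. This is a contradiction. $\square$

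**The proof of Proposition 2.6.** For $N=2,4,8,\dots$ let $\Omega_N$ be the normalized Walsh–Hadamard matrix. It is symmetric and orthogonal, has trace zero, and has entries $\pm N^{-1/2}$. Put

$$\Omega=\bigoplus_N\Omega_N,\qquad f_i=(I+\varepsilon\Omega)^{1/2}e_i.$$

Statement (a) holds with $D=(I+\varepsilon\Omega)^{-1/2}$. Since $(I+\varepsilon\Omega)^{1/2}=\alpha I+\beta\Omega$ with $|\alpha|,|\beta|\le1$, statement (b) holds for the tight frame $[I,\Omega]/\sqrt2$.

Suppose that $\|\Psi^*f_i\|_r\le R$ for all $i$. Let $B$ have as columns the $N$ sequences $\Psi^*f_i$ from one block. Then $B^*B=I+\varepsilon\Omega_N$. Writing $\|\cdot\|_F$ for the Frobenius norm, we have

$$\|B\|^2\le2,\qquad\|B\|_F^2=N,\qquad\operatorname{tr}(B\Omega_NB^*)=\varepsilon N.$$

Let $B_0$ retain the entries of modulus greater than $\theta$. Then $\|B-B_0\|_F^2\le NR^r\theta^{2-r}$. Each row of $B_0$ has at most $2\theta^{-2}$ nonzero entries, so the Cauchy–Schwarz inequality gives

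$$|\operatorname{tr}(B_0\Omega_NB_0^*)|\le N^{-1/2}\cdot2\theta^{-2}\|B_0\|_F^2\le2\theta^{-2}\sqrt N.$$

The two traces differ by at most $2\|B\|_F\|B-B_0\|_F$. Hence

$$\varepsilon\le2R^{r/2}\theta^{1-r/2}+2\theta^{-2}N^{-1/2}.$$

Letting $N\to\infty$ and then $\theta\to0$ gives a contradiction. $\square$

**The proof of Theorem 2.8.** A merging matrix maps $k$-sparse vectors to $k$-sparse vectors, and $\|S\|_{q,q}\le1$ for $q\le1$. This gives (2.8).

(a) Put $\delta=(\varepsilon/26)^2$ and $\tau=\delta/400$. Call $\|D_j\|^2$ the mass of $j$. The total mass is $n$. Make each index of mass greater than $\tau/2$ a group by itself. Divide the other indices greedily into light groups of mass at most $\tau$, all but at most one having mass greater than $\tau/2$. There are at most $2n/\tau+1\le Cn/\varepsilon^2$ groups in all.

For a light group $g$ put $G_g=\sum_{j\in g}D_jD_j^*$. Lemmas 3.4 and 3.5 provide signed sums $z_g=\sum_{j\in g}\pm D_j$ with

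$$\Big\|\sum_{g\text{ light}}(z_gz_g^*-G_g)\Big\|\le\varepsilon.$$

For each remaining group $g=\{j\}$ take $z_g=D_j$. Then $\|\sum_gz_gz_g^*-I\|\le\varepsilon$, and the chosen signs define $S$.

(b) Apply (a) with accuracy $1/2$. This gives $z_1,\dots,z_L$, where $L\le4Cn$, with frame operator $\frac12I\preceq G\preceq\frac32I$. Let $m=\lceil(1+\varepsilon)n\rceil$. If $L\le m$, we are done.

Otherwise apply Lemma 3.6(b) to the vectors $G^{-1/2}z_g$, and let $T$ be the support of the weights. Then $|T|\le m$ and

$$\frac32I\succeq\sum_{g\in T}z_gz_g^*\succeq\frac{(1-\sqrt{n/m})^2}{(1+\sqrt{L/m})^2}\,G\succeq c\varepsilon^2I.$$

Keeping only the rows of $S$ indexed by $T$ completes the proof. $\square$

**The proof of Lemma 3.1.** Fix $r$. Choose orthonormal vectors $v_1,\dots,v_r$ in the subspace successively, requiring each to vanish wherever an earlier one has modulus greater than $1/r$. These are finitely many linear conditions at each step. At any coordinate, at most one of the vectors has modulus greater than $1/r$. The unit vector $r^{-1/2}\sum_iv_i$ therefore has $\ell_\infty$ norm at most $2/\sqrt r$. $\square$

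**The proof of Lemma 3.2.** If $v=0$, take $H=I$. Otherwise give a set $A$ of indices the mass $m(A)=\|v_A\|^2$, and start from the singletons in $\operatorname{supp}v$. Repeatedly merge two groups $A,B$ of least mass. At each merger, record a unit vector in the span of $v_A$ and $v_B$ that is orthogonal to $v_{A\cup B}$.

The recorded vectors, the $e_i$ with $v_i=0$, and $v/\|v\|$ form an orthonormal basis. Take their adjoints as the rows of $H$, with $v^*/\|v\|$ last. If $v_i=0$, column $i$ has a single nonzero entry, of modulus one.

Otherwise let $\{i\}=A_1\subset\cdots\subset A_r$ be the successive groups containing $i$. Column $i$ has at most one nonzero entry for each $A_t$. This entry comes from the vector recorded when $A_t$ was merged, or from $v/\|v\|$ if $t=r$. On $A_t$, that vector equals $v_{A_t}/\|v_{A_t}\|$ times a scalar of modulus at most one. So the entry has modulus at most $(m(A_1)/m(A_t))^{1/2}$.

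Once $A_t$ has been merged, every group has mass at least $m(A_t)$. Hence

$$m(A_{t+2})\ge m(A_{t+1})+m(A_t)\ge2m(A_t).$$

This gives $m(A_t)\ge2^{(t-2)/2}m(A_1)$, and the bound follows. $\square$

**The proof of Lemma 3.3.** Give each row the least score $it^2$ for which it contains the $t$-th largest nonzero entry of column $i$. Every row has a finite score. At most $\sum_tL/t^2<2L$ rows have score at most $L$. Numbering the rows in order of increasing score proves the claim. $\square$

**The proof of Lemma 3.4.** We may assume $\tau>0$. Let $z=\sum_i\epsilon_id_i$ with independent uniform signs, and let $G=\mathbb E\,zz^*=\sum_id_id_i^*$. By Markov's inequality, $\|z\|^2>400\tau$ has probability at most $1/400$.

If the claim fails, separation gives a symmetric matrix $B$ such that $f=z^*Bz-\operatorname{tr}(BG)$ is negative whenever $\|z\|^2\le400\tau$. Thus $\mathbb P(f>0)\le1/400$.

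On the other hand, $f$ is a nonzero polynomial of degree at most two in the signs, with mean zero. Bonami's inequality [26] gives $\mathbb Ef^4\le81(\mathbb Ef^2)^2$. Hölder's inequality then gives $\mathbb E|f|\ge(\mathbb Ef^2)^{1/2}/9$, and so

$$\frac{(\mathbb Ef^2)^{1/2}}{18}\le\mathbb E\max(f,0)\le(\mathbb Ef^2)^{1/2}\,\mathbb P(f>0)^{1/2}.$$

Thus $\mathbb P(f>0)\ge1/324$, a contradiction. $\square$

**The proof of Lemma 3.5.** We first describe one halving step. Suppose that pairs $(y_i,y_i')$ consist of vectors of squared norm at most $\delta'\le1$, and that

$$T=\sum_i(y_iy_i^*+y_i'y_i'^*)\preceq2I.$$

Let $\xi_i\in\mathbb R^{2n}$ be independent, each taking the four values $(y_i,\pm y_i')$ and $(y_i',\pm y_i)$ with equal probability. Then $\|\xi_i\|^2\le2\delta'$ and $\sum_i\mathbb E\,\xi_i\xi_i^*=\frac12(T\oplus T)$.

Complete this sum to the identity with deterministic vectors of squared norm at most $2\delta'$. By Lemma 3.6(a), some outcome satisfies

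$$\sum_i\xi_i\xi_i^*-\tfrac12(T\oplus T)\preceq\big((1+\sqrt{2\delta'})^2-1\big)I\preceq5\sqrt{\delta'}\,I.$$

Let $x_i\in\{y_i,y_i'\}$ be the first half of $\xi_i$. The two diagonal blocks on the left are $\sum_ix_ix_i^*-T/2$ and its negative. Therefore

$$\Big\|2\sum_ix_ix_i^*-T\Big\|\le10\sqrt{\delta'}.\tag{4.14}$$

Now approximate the convex weights by dyadic rationals. For large $r$ this gives, for each $g$, a list of $2^r$ vectors $z_{g,a}\in\mathcal Z_g$, with repetitions allowed, such that

$$T_r=2^{-r}\sum_{g,a}z_{g,a}z_{g,a}^*$$

is within $\sqrt\delta$ of $\sum_gG_g$.

When the lists have length $2^l$, pair the entries within each list, scale them by $2^{-l/2}$, and apply (4.14). This halves every list. The corresponding averaged matrices satisfy $\|T_{l-1}-T_l\|\le10\cdot2^{-l/2}\sqrt\delta$. The accumulated error never exceeds

$$\Big(1+10\sum_{l\ge1}2^{-l/2}\Big)\sqrt\delta\le26\sqrt\delta\le1.$$

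So $T_l\preceq2I$ at every stage, as the halving step requires. At $l=0$, one vector remains in each list. $\square$
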